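# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE AUGMENTED LAGRANGIAN PATTERN SEARCH ALGORITHM OF LEWIS AND TORCZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Lewis and Torczon for their augmented Lagrangian pattern search algorithm. Suppose the problem functions have locally Lipschitz first derivatives, and consider a limit point at which the constraint Jacobian with respect to the free variables has full row rank. The theorem says that this point is a Karush–Kuhn–Tucker point, and it bounds the multiplier error and the constraint violation along the subsequence. The original proof estimates a projected gradient and then calls on the convergence theory of Conn, Gould, and Toint. Ours needs neither step. It consists of one application of the mean value theorem, the inversion of one fixed matrix, and the summation of a geometric series. We also give brief proofs of the projected gradient estimate and of the rate of convergence, under the additional assumptions that Lewis and Torczon make for those results.

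**Key words.** augmented Lagrangian, direct search, global convergence, nonlinear programming, pattern search

## 1. Introduction

Lewis and Torczon [15] proposed a direct search method for the problem

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & c(x)=0\\
& x\in B=\{\,x \mid \ell\le x\le u\,\},
\end{array}
\tag{1.1}
$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and possibly infinite bounds. It is the augmented Lagrangian method of Conn, Gould, and Toint [6], with each subproblem solved by a pattern search that stops when its steps are short enough. Their main theorem [15, Theorem 5.2] shows that every limit point satisfying a rank condition is a Karush–Kuhn–Tucker (KKT) point, and gives error estimates.

The proof in [15] rests on a chain of results. A descent estimate from [13] and a bound on the Hessian of the augmented Lagrangian show that the projected gradient is small. The rest is taken from [6]. There the variables are classified according to how the projection acts on them, the multiplier estimates are compared with a least-squares multiplier function, and that function is shown to be Lipschitz. A separate lemma controls the growth of the multipliers from one reduction of the penalty parameter to the next.

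We shorten the argument by working at the limit point $x^*$. The rejected trial steps give a lower bound on the derivative of the Lagrangian at $x^*$ along each coordinate direction feasible there (Lemma 4.1). For a free variable both signs are feasible, so the bound is two-sided, and it determines the multipliers through a fixed square matrix. In the limit, the same bound is the stationarity condition. Feasibility follows because the tolerances are summable over the whole run. Projections, Hessians, and least-squares multipliers never appear.

The complete proof is Section 4. It quotes no convergence result and reaches all four conclusions of the original theorem. It also shows that, for this theorem, the inner stopping tolerance need not depend on the size of the multipliers, as it does in [15].

Later derivative-free augmented Lagrangian methods have also been analyzed by reduction to a derivative-based theory. Kolda, Lewis, and Torczon [11] keep linear constraints in the subproblems and make the reduction with the stationarity estimates of [10]. Diniz-Ehrhardt, Martínez, and Pedroso [7] inherit the theory of Andreani, Birgin, Martínez, and Schuverdt [1]. That theory allows a weaker constraint qualification at feasible limit points, but it concerns a different algorithm, whose multipliers are kept bounded by a safeguard. Friedlander and Saunders [9] adapt the analysis of [6] to another method; they retain the least-squares multipliers and quote the lemma on multiplier growth. Birgin, De Marchi, and Mehlitz [4] have recently given an analysis in which the conclusion of that lemma is enforced by an expanding safeguard. We know of no earlier proof for the algorithm of [15] that is independent of [6].

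The ingredients of our proof have precedents. Drawing conclusions at a limit point directly from unsuccessful iterations is the approach of Audet and Dennis [2]. The closest antecedent of Lemma 4.1 is the analysis of sequential penalty methods by Liuzzi, Lucidi, and Sciandrone [16], who apply the mean value theorem along coordinate directions feasible at the limit, with steps that vanish faster than the penalty parameter. Deducing convergence of multipliers from a rank condition is classical [3]. Our feasibility argument condenses the geometric series estimates of [6] by means of the usual proof of Kronecker's lemma [12]. Our contribution is to arrange these ideas so that one inequality replaces the intermediate theory and still gives the quantitative estimates.

## 2. The outer iteration

We follow the notation of [15], except that iteration numbers are subscripts and the constants called $\omega_0,\eta_0$ there are written $\hat\omega,\hat\eta$. Norms are Euclidean, $e_i$ is the $i$th coordinate vector, and $[v]_J$ is the part of $v$ indexed by $J$. Let $A(x)$ be the $m\times n$ Jacobian of $c$, and let

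$$
g_L(x;\lambda)=\nabla f(x)+A(x)^T\lambda .
$$

Iteration $k$ has a multiplier vector $\lambda_k$, a penalty parameter $\mu_k>0$, and a positive diagonal scaling matrix $S_k$. The scalings satisfy $\|S_k^{-1}\|\le s_1$ and $\|S_k\|\le s_2$ for fixed $s_1,s_2$. The augmented Lagrangian is

$$
\Phi_k(x)=f(x)+\lambda_k^Tc(x)+\frac{1}{2\mu_k}\,c(x)^TS_kc(x).
$$

The multiplier estimate at the iterate $x_k$ is

$$
\bar\lambda_k=\lambda_k+S_kc(x_k)/\mu_k. \tag{2.1}
$$

Differentiating $\Phi_k$ gives

$$
\nabla\Phi_k(x)=g_L\bigl(x;\ \bar\lambda_k+S_k(c(x)-c(x_k))/\mu_k\bigr). \tag{2.2}
$$

The algorithm takes positive constants $\mu_0,\hat\omega,\hat\eta,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$ and constants $\tau,\gamma_1\in(0,1)$. Throughout, $\alpha_k=\min(\mu_k,\gamma_1)$.

**Step 0.** Choose $\lambda_0$ and a starting point in $B$. Put $\omega_0=\hat\omega\,\alpha_0^{\alpha_\omega}$, $\eta_0=\hat\eta\,\alpha_0^{\alpha_\eta}$, and $k=0$.

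**Step 1.** Choose $S_k$. Obtain $x_k\in B$ by a pattern search on $\Phi_k$ with the stopping tolerance

$$
\delta_k=\frac{\omega_k}{1+\|\lambda_k\|+1/\mu_k}. \tag{2.3}
$$

Go to Step 2 if $\|c(x_k)\|\le\eta_k$, and to Step 3 otherwise.

**Step 2.** Put
$$\lambda_{k+1}=\bar\lambda_k,\qquad \mu_{k+1}=\mu_k,\qquad \omega_{k+1}=\omega_k\,\alpha_{k+1}^{\beta_\omega},\qquad \eta_{k+1}=\eta_k\,\alpha_{k+1}^{\beta_\eta}.$$
Return to Step 1 with $k+1$ in place of $k$.

**Step 3.** Put
$$\lambda_{k+1}=\lambda_k,\qquad \mu_{k+1}=\tau\mu_k,\qquad \omega_{k+1}=\hat\omega\,\alpha_{k+1}^{\alpha_\omega},\qquad \eta_{k+1}=\hat\eta\,\alpha_{k+1}^{\alpha_\eta}.$$
Return to Step 1 with $k+1$ in place of $k$.

The convergence theorem concerns an infinite sequence of iterates, so we have left out the test that ends the outer iteration.

## 3. The inner iteration

A bound constrained pattern search maintains a point $x\in B$, a scale factor $\Delta>0$, and a core pattern $\Gamma$. An iteration can be unsuccessful only if no feasible point of $x+\Delta\Gamma$ has a smaller function value than $x$. In the methods of [13], on which the proof in [15] relies, $\Gamma$ consists of a positive multiple of each of $\pm e_1,\dots,\pm e_n$. Other core patterns are treated in Section 6. As in assumption PS2 of [15], all vectors in the core patterns have length at most a constant $\kappa$.

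The search ends at an unsuccessful iteration with $\Delta\le\delta_k$; this is the form in which the stopping rule is used in [15, §5.1]. Thus, for every $k$ and every $d\in\{\pm e_1,\dots,\pm e_n\}$, there is a $t$ with $0<t\le\kappa\delta_k$ such that

$$
x_k+td\notin B\qquad\text{or}\qquad \Phi_k(x_k+td)\ge\Phi_k(x_k). \tag{3.1}
$$

One may instead compare $\Delta$ with $\delta_k$ just after the contraction that follows an unsuccessful iteration. For contraction factors bounded away from zero, this only changes $\kappa$.

Property (3.1) is all that we use about the inner iteration. The compactness assumption PS1 of [15] ensures that each search ends, so that the iterates exist. It has no other role.

## 4. Convergence analysis

Let $\{x_k\}$ be generated by the algorithm, and suppose that $x_k\to x^*$ along an infinite index set $K$. The free variables and the feasible coordinate directions at $x^*$ are

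$$
F=\{\,i\mid \ell_i<x_i^*<u_i\,\},\qquad
D=\{\,e_i\mid x_i^*<u_i\,\}\cup\{\,-e_i\mid x_i^*>\ell_i\,\}.
$$

The KKT conditions for (1.1) at $(x^*,\lambda^*)$ are $c(x^*)=0$ and

$$
d^Tg_L(x^*;\lambda^*)\ge0\quad\text{for all }d\in D. \tag{4.1}
$$

Write $A_J$ for the matrix of columns of $A(x^*)$ indexed by $J$. We make two assumptions.

**A1.** *The first derivatives of $f$ and $c$ exist and are locally Lipschitz on $B$.*

**A2.** *The matrix $A_F$ has rank $m$.*

Both follow from the hypotheses of [15, Theorem 5.2]. Assumption AS1 there asks for continuous second derivatives, and AS3 asks that a certain subset of the columns of $A_F$ have rank $m$. Feasibility of $x^*$ is not assumed.

Constants implied by $O(\cdot)$ are independent of $k$.

### 4.1. The tolerances

Suppose that iteration $k$ is preceded by $p$ executions of Step 3, and by $q$ executions of Step 2 since the last of these (since the start, if $p=0$). Then $\mu_k=\tau^p\mu_0$ and

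$$
\eta_k=\hat\eta\,\alpha_k^{\alpha_\eta+q\beta_\eta}\le\hat\eta\,(\tau^p\mu_0)^{\alpha_\eta}\,\gamma_1^{q\beta_\eta}. \tag{4.2}
$$

The same holds with $\omega$ in place of $\eta$. No pair $(p,q)$ occurs twice, and the right-hand side is geometric in both $p$ and $q$. Hence

$$
\sum_k\eta_k<\infty\qquad\text{and}\qquad\sum_k\omega_k<\infty. \tag{4.3}
$$

In particular,

$$
\varepsilon_k=\omega_k+\|x_k-x^*\|
$$

tends to zero along $K$.

### 4.2. Rejected steps and the Lagrangian at the limit point

By (2.3), the step in (3.1) satisfies $t\le\kappa\mu_k\omega_k$. The factor $\mu_k$ cancels the $1/\mu_k$ in (2.2), and this lets us transfer the information in (3.1) to $x^*$.

**Lemma 4.1.** *Under* (A1) *there is a constant $C$ such that, for all $d\in D$ and all large $k\in K$,*

$$
d^Tg_L(x^*;\bar\lambda_k)\ \ge\ -C\varepsilon_k\,(1+\|\bar\lambda_k\|). \tag{4.4}
$$

*Proof.* Fix $d\in D$ and take $t$ from (3.1). Then $t\le\kappa\mu_0\omega_k\to0$. A step along $d$ moves one coordinate toward a bound that $x^*$ does not attain, so $x_k+td\in B$ for large $k\in K$. By (3.1), the mean value theorem, and (2.2), some $\xi$ between $x_k$ and $x_k+td$ satisfies

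$$
0\le d^T\nabla\Phi_k(\xi)=d^Tg_L(\xi;\bar\lambda_k+r),\qquad r=S_k\bigl(c(\xi)-c(x_k)\bigr)/\mu_k .
$$

Here $r=O(t/\mu_k)=O(\omega_k)$ and $\xi-x^*=O(\varepsilon_k)$. By (A1), the difference

$$
g_L(\xi;\bar\lambda_k+r)-g_L(x^*;\bar\lambda_k)
=\nabla f(\xi)-\nabla f(x^*)+\bigl(A(\xi)-A(x^*)\bigr)^T\bar\lambda_k+A(\xi)^Tr
$$

is therefore $O(\varepsilon_k(1+\|\bar\lambda_k\|))$. This proves (4.4). □

### 4.3. Global convergence

The following is Theorem 5.2 of [15], with its hypotheses relaxed to (A1) and (A2).

**Theorem 4.2.** *Let the iterates converge to $x^*$ along $K$, and assume* (A1) *and* (A2). *Then there is a vector $\lambda^*$ for which the following hold.*

(i) $c(x^*)=0$.

(ii) *The pair $(x^*,\lambda^*)$ satisfies the KKT conditions for* (1.1), *and $\bar\lambda_k\to\lambda^*$ along $K$.*

(iii) *For some $a_1,a_2>0$ and all large $k\in K$,*

$$
\|\bar\lambda_k-\lambda^*\|\le a_1\omega_k+a_2\|x_k-x^*\|, \tag{4.5}
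$$

$$
\|c(x_k)\|\le s_1\mu_k\bigl(a_1\omega_k+\|\lambda_k-\lambda^*\|+a_2\|x_k-x^*\|\bigr). \tag{4.6}
$$

(iv) *$\nabla\Phi_k(x_k)\to g_L(x^*;\lambda^*)$ along $K$.*

*Proof.* By (A2) we can choose $J\subseteq F$ so that $A_J$ is square and nonsingular. Define $\lambda^*$ by the linear system $[g_L(x^*;\lambda^*)]_J=0$. For $i\in J$ both $e_i$ and $-e_i$ lie in $D$, so Lemma 4.1 gives

$$
A_J^T(\bar\lambda_k-\lambda^*)=[g_L(x^*;\bar\lambda_k)]_J=O\bigl(\varepsilon_k(1+\|\bar\lambda_k\|)\bigr).
$$

Hence, for some $C'>0$ and all large $k\in K$,

$$
\|\bar\lambda_k-\lambda^*\|\le C'\varepsilon_k\bigl(1+\|\bar\lambda_k-\lambda^*\|\bigr).
$$

Once $C'\varepsilon_k\le\frac12$, this yields (4.5) with $a_1=a_2=2C'$. Inequality (4.6) follows, because $c(x_k)=\mu_kS_k^{-1}(\bar\lambda_k-\lambda_k)$ by (2.1).

By (4.5), $\bar\lambda_k\to\lambda^*$ along $K$. Taking limits in $\nabla\Phi_k(x_k)=g_L(x_k;\bar\lambda_k)$ gives (iv), and taking limits in (4.4) gives (4.1).

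Only (i) remains. If Step 3 occurs finitely often, then $\|c(x_k)\|\le\eta_k$ for all large $k$, and $\eta_k\to0$. Otherwise $\mu_k\to0$. Whichever step is taken at iteration $j$, we have $\mu_j\|\lambda_{j+1}-\lambda_j\|\le s_2\eta_j$. The penalty parameter never increases, so for $k\ge N$,

$$
\mu_k\|\lambda_k-\lambda^*\|\le\mu_k\|\lambda_N-\lambda^*\|+s_2\sum_{j\ge N}\eta_j .
$$

Let $k\to\infty$ and then $N\to\infty$. By (4.3), $\mu_k\|\lambda_k-\lambda^*\|\to0$, and so (4.6) shows that $c(x_k)\to0$ along $K$. In both cases $c(x^*)=0$. □

The proof used (2.3) only through the inequality $\delta_k\le\mu_k\omega_k$. Theorem 4.2 therefore remains true for the larger tolerance $\delta_k=\mu_k\omega_k$.

## 5. Application to the rate of convergence

Lewis and Torczon also bound the projected gradient. Under further assumptions they inherit from [6] a positive lower bound on $\mu_k$ and a linear rate of convergence. None of this is needed for Theorem 4.2, but these results too have short proofs.

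### 5.1. The projected gradient

Let $g_k=\nabla\Phi_k(x_k)$, and let $y_k$ be the projection of $x_k-g_k$ onto $B$. The next statement is [15, Proposition 5.1]. We use (2.3) as it is used there, but argue one coordinate at a time, which removes the need for the descent estimate of [13].

**Proposition 5.1.** *If* (A1) *holds, $\{x_k\}$ is bounded, and $\delta_k$ is given by* (2.3), *then $\|x_k-y_k\|=O(\omega_k)$.*

*Proof.* The iterates and the feasible trial points in (3.1) lie in one compact convex subset of $B$. On that set $\nabla\Phi_k=\nabla f+A^T\lambda_k+A^TS_kc/\mu_k$ has Lipschitz constant $O(1+\|\lambda_k\|+1/\mu_k)=O(\omega_k/\delta_k)$.

Fix $i$ and choose $d=\pm e_i$ with $d^Tg_k=-|[g_k]_i|$. Let $b\in[0,\infty]$ be the distance from $x_k$ to the bound in the direction $d$. Then $|[x_k-y_k]_i|=\min(b,|[g_k]_i|)$. If $b\le\kappa\delta_k$, this is at most $\kappa\omega_k$. Otherwise the trial point in (3.1) is feasible, and the mean value theorem gives a $\xi$ within $\kappa\delta_k$ of $x_k$ such that

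$$
0\le d^T\nabla\Phi_k(\xi)=-|[g_k]_i|+O(\omega_k).\qquad\square
$$

### 5.2. The penalty parameter and the rate

The next assumption is AS5 of [15], imposed at the limit $x^*$.

**A3.** *The pair $(x^*,\lambda^*)$ satisfies the KKT conditions. With $H$ the Hessian of $f+(\lambda^*)^Tc$ at $x^*$ and $Z=\{\,i\mid[g_L(x^*;\lambda^*)]_i=0\,\}$, the matrix*

$$
M_J=\begin{bmatrix}H_{JJ}&A_J^T\\ A_J&0\end{bmatrix}
$$

*is nonsingular whenever $F\subseteq J\subseteq Z$.*

The following theorem contains Theorems 5.5 and 5.6 of [15]. Its proof uses the linearization of [6], organized around a local error bound in the manner of [5, 8].

**Theorem 5.2.** *Let $f$ and $c$ be $C^2$ on $B$, let $\delta_k$ be given by* (2.3), *and let the whole sequence $\{x_k\}$ converge to a point $x^*$ satisfying* (A3). *Suppose $\alpha_\eta<\min(1,\alpha_\omega)$ and $\beta_\eta<\min(1,\beta_\omega)$. Then $\mu_k$ is eventually equal to a constant $\mu_\infty>0$, and with $\hat\mu=\min(\mu_\infty,\gamma_1)$,*

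$$
E_k:=\|x_k-x^*\|+\|\bar\lambda_k-\lambda^*\|=O\bigl(\hat\mu^{\,k\beta_\eta}\bigr).
$$

*Proof.* Nonsingularity of $M_F$ implies (A2), and hence uniqueness of the multiplier. By Theorem 4.2, $\bar\lambda_k\to\lambda^*$ and $g_k\to g_L(x^*;\lambda^*)$. Each $\lambda_k$ is $\lambda_0$ or an earlier $\bar\lambda_j$, so $\{\lambda_k\}$ is bounded.

We first show that, for large $k$,

$$
E_k=O(\omega_k+\|c(x_k)\|). \tag{5.1}
$$

Let $J=J(k)=\{\,i\mid\ell_i<[y_k]_i<u_i\,\}$. Proposition 5.1 gives $y_k\to x^*$ and $[g_k]_J=[x_k-y_k]_J=O(\omega_k)$. For large $k$ it follows that $F\subseteq J\subseteq Z$. It also follows that for $i\notin J$ the bound $[y_k]_i$ equals $x_i^*$, so that $[x_k-x^*]_i=O(\omega_k)$. Expanding $g_k=g_L(x_k;\bar\lambda_k)$ and $c(x_k)$ to first order about $(x^*,\lambda^*)$, we obtain

$$
M_J\begin{bmatrix}[x_k-x^*]_J\\ \bar\lambda_k-\lambda^*\end{bmatrix}
=\begin{bmatrix}0\\ c(x_k)\end{bmatrix}+O(\omega_k)+o(E_k).
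$$

There are finitely many matrices $M_J$, all nonsingular, and (5.1) follows.

By (4.2), its counterpart for $\omega_k$, and the conditions on the exponents, $\omega_k=O(\eta_k)$. Thus (5.1) implies

$$
E_k=O(\eta_k)\quad\text{for those $k$ at which Step 2 is taken.} \tag{5.2}
$$

Suppose that Step 3 occurs infinitely often. Then $\mu_k\to0$, and eventually $\alpha_k=\mu_k$. By (2.1), $\|c(x_k)\|\le s_1\mu_k(E_k+\|\lambda_k-\lambda^*\|)$. Inserting (5.1) and absorbing the term $O(\mu_k\|c(x_k)\|)$ on the left gives

$$
\|c(x_k)\|=O\bigl(\mu_k(\omega_k+\|\lambda_k-\lambda^*\|)\bigr).
$$

For large $k$ there are two cases.

- If iteration $k-1$ took Step 3, then $\|c(x_k)\|=O(\mu_k)$, while $\eta_k=\hat\eta\,\mu_k^{\alpha_\eta}$.
- If it took Step 2, then $\lambda_k=\bar\lambda_{k-1}$ and $\omega_k\le\omega_{k-1}$. By (5.2), $\|c(x_k)\|=O(\mu_k\eta_{k-1})$, while $\eta_k=\mu_k^{\beta_\eta}\eta_{k-1}$.

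Since $\alpha_\eta,\beta_\eta<1$, we have $\|c(x_k)\|=o(\eta_k)$. So Step 2 is taken for all large $k$, a contradiction.

Step 3 therefore occurs only finitely often. From some point on, $\mu_k=\mu_\infty$ and $\eta_{k+1}=\hat\mu^{\beta_\eta}\eta_k$, and (5.2) gives the rate. □

## 6. Other core patterns

Lewis and Torczon also refer to the patterns of [14], which need not contain the coordinate directions. For $x\in B$ and $\rho\ge0$, let

$$
T(x,\rho)=\{\,v\mid v_i\ge0\text{ if }x_i-\ell_i\le\rho,\ \ v_i\le0\text{ if }u_i-x_i\le\rho\,\}.
$$

Suppose that all core patterns are drawn from one finite set of nonzero vectors. Suppose also that, for a fixed $\rho^*>0$, the core pattern at $x$ contains generators of the cone $T(x,\rho)$ for every $\rho\in[0,\rho^*]$. These are the requirements of [14], imposed uniformly in $k$. All of our results hold for such patterns, for the following reason.

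Take $k$ so large that $\rho=\kappa\delta_k\le\rho^*$. Lemma 4.1 and Proposition 5.1 need (3.1) only for directions $d=\pm e_i$ whose bound is farther than $\rho$ from $x_k$. Such a $d$ belongs to $T(x_k,\rho)$.

Every step in $T(x_k,\rho)$ of length at most $\rho$ is feasible. Hence the final trial step along each generator $p$ of this cone in the core pattern was feasible and gave no decrease. The two mean value arguments then bound $p^Tg_L(x^*;\bar\lambda_k)/\|p\|$ and $p^Tg_k/\|p\|$ from below, exactly as before.

Finally, $d$ is a nonnegative combination of these vectors $p/\|p\|$. The coefficients can be bounded independently of $k$, because only finitely many directions and generating sets occur. Taking the same combination of the inequalities gives the required bound for $d$.

## 7. Conclusion

At a limit point satisfying (A1) and (A2), the convergence of the algorithm of Lewis and Torczon comes from two features of its design. The last rejected steps of each search have length $O(\mu_k\omega_k)$, which gives stationarity and the multiplier estimate. The tolerances $\eta_k$ are summable, which then gives feasibility. Neither argument requires a measure of how accurately the subproblems have been solved.

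## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *On augmented Lagrangian methods with general lower-level constraints*, SIAM Journal on Optimization, 18 (2007), pp. 1286–1309.

[2] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM Journal on Optimization, 13 (2003), pp. 889–903.

[3] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[4] E. G. Birgin, A. De Marchi, and P. Mehlitz, *Elastically safeguarded augmented Lagrangian methods*, arXiv:2607.02697, 2026.

[5] E. G. Birgin, D. Fernández, and J. M. Martínez, *The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems*, Optimization Methods and Software, 27 (2012), pp. 1001–1024.

[6] A. R. Conn, N. I. M. Gould, and P. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM Journal on Numerical Analysis, 28 (1991), pp. 545–572.

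[7] M. A. Diniz-Ehrhardt, J. M. Martínez, and L. G. Pedroso, *Derivative-free methods for nonlinear programming with general lower-level constraints*, Computational and Applied Mathematics, 30 (2011), pp. 19–52.

[8] D. Fernández and M. V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM Journal on Optimization, 22 (2012), pp. 384–407.

[9] M. P. Friedlander and M. A. Saunders, *A globally convergent linearly constrained Lagrangian method for nonlinear optimization*, SIAM Journal on Optimization, 15 (2005), pp. 863–897; preprint arXiv:math/0301109.

[10] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM Journal on Optimization, 17 (2006), pp. 943–968.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon, *A generating set direct search augmented Lagrangian algorithm for optimization with a combination of general and linear constraints*, Tech. Report SAND2006-5315, Sandia National Laboratories, 2006.

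[12] K. Knopp, *Theory and Application of Infinite Series*, 2nd English ed., Blackie, London, 1951.

[13] R. M. Lewis and V. Torczon, *Pattern search algorithms for bound constrained minimization*, SIAM Journal on Optimization, 9 (1999), pp. 1082–1099.

[14] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM Journal on Optimization, 10 (2000), pp. 917–941.

[15] R. M. Lewis and V. Torczon, *A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds*, SIAM Journal on Optimization, 12 (2002), pp. 1075–1089.

[16] G. Liuzzi, S. Lucidi, and M. Sciandrone, *Sequential penalty derivative-free methods for nonlinear constrained optimization*, SIAM Journal on Optimization, 20 (2010), pp. 2614–2635.
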